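# Optimal Diagonal Preconditioning Can Destabilize Single-Input Linear MPC Based on Time-Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-distributed Optimization (TDO) implements Model Predictive Control (MPC) with a few warm-started gradient iterations per sample. Diagonal preconditioning lowers the condition number that governs the known stability certificates, and it is regarded as harmless. This paper studies its effect on the number of iterations that local asymptotic stability actually requires. The plant is fixed, exponentially unstable and single-input, and the horizon $N$ is large.

Suppose the plant has a simple pole $a>2$ and all other poles are strictly stable. For any positive definite weights, one unpreconditioned iteration with step $1/\lambda_{\max}$ is stabilizing. The diagonal preconditioner that minimizes the condition number instead needs $\Omega(a^{2N})$ iterations with any convergent step, or $\Omega(a^N)$ with acceleration. This persists within any fixed factor below $a^2/(4(a-1))$ of the optimal condition number, and that factor is sharp. For every $a>1$, the same loss occurs on an open set of weights. Conversely, if the unstable poles are simple and no pole lies on the unit circle, a diagonal scaling that lowers the condition number saves at most a constant factor in non-accelerated iterations.

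## I. Introduction

Model Predictive Control (MPC) computes each input from an Optimal Control Problem (OCP). When there is no time to solve the OCP, Time-distributed Optimization (TDO) [1] stores an estimate of the solution and applies $\ell$ solver iterations to it per sample. The solver is then part of the feedback loop, which may be unstable if $\ell$ is too small.

For input constrained linear MPC, Liao-McPherson, Skibik, Leung, Kolmanovsky and Nicotra [2] derived a sufficient value of $\ell$ that is governed by the condition number of the Hessian. They recommend minimizing this number with the semidefinite program of [3], and remark that diagonal preconditioning has no drawbacks [2, Sec. V-B].

Later work provides region of attraction estimates [4], finite-time performance bounds [5], and guarantees based on time-scale separation [6], [7]. The condition number has also been lowered by horizon-independent preconditioners for stable or prestabilized plants [8], and by adjusting the terminal cost [9]. These results give sufficient conditions or convergence rates. We know of none that addresses the following question: *does preconditioning lower the number of iterations that stability actually requires?*

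We study this question for local stability of exponentially unstable single-input plants with long horizons, and obtain three results.

1. For plants with one simple pole $a>2$ and all others strictly stable, optimal preconditioning raises the least stabilizing iteration count from one to exponentially many. For every $a>1$, this happens for suitable weights (Theorem 4). We determine sharply how close to optimal the preconditioner must be (Proposition 3), and give a weaker extension to several unstable poles (Theorem 5).
2. Jacobi scaling needs exponentially many iterations on every exponentially unstable single-input plant (Theorem 3).
3. If the unstable poles are simple and no pole lies on the unit circle, lowering the condition number by diagonal scaling saves at most a constant factor in non-accelerated iterations (Theorem 2).

The certificates of [2] are sufficient conditions and are not contradicted. What fails is the design rule inferred from them.

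The mechanism is as follows. With a long horizon, the first iterations do little except cancel the predicted growth of the unstable mode. The preconditioner decides how this correction is shared among the planned inputs, and only the first of these is applied. If its share is $w$, the pole moves from $a$ to about $a(1-w)$. Without preconditioning, $w\approx1-a^{-2}$ and the pole moves to $1/a$. Minimizing the condition number forces $w\le1/2$ in the limit, so at least half of the correction is postponed at every sample.

Several ingredients are known. Preconditioned gradient methods select weighted minimum-norm solutions, an effect studied in learning theory [10]. The balance between the extreme eigenvectors of an optimally scaled matrix goes back to [11]. We also use pole reflection by minimum-energy control [12], the forward–backward splitting of unstable predictions [13, Ch. 11], and the idea of null control with vanishing energy [14].

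**Notation:** Vectors in $\mathbb R^N$ are indexed from $0$, and $e_0$ is the first unit vector. Quadratic forms are extended to complex vectors as Hermitian forms, and $\|z\|_M^2=z^*Mz$. If $M$ has positive spectrum, $\lambda^\pm(M)$ are its extreme eigenvalues and $\kappa(M)=\lambda^+(M)/\lambda^-(M)$. The positive constants $c,C$ may change from line to line. They depend on the plant, the weights and any parameters declared fixed, but not on the horizon, the preconditioner or the iteration count.

## II. Problem Setting

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U\subseteq\mathbb R. \tag{1}$$
The OCP is to minimize, over $z\in\mathcal Z=\mathcal U^N$,
$$f(z,x)=\|\xi_N\|_P^2+\sum_{i=0}^{N-1}\big(\|\xi_i\|_Q^2+Rz_i^2\big)=z^THz+2z^TGx+x^TWx, \tag{2}$$
where $\xi_0=x$ and $\xi_{i+1}=A\xi_i+Bz_i$. The next two assumptions hold throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $A$ has spectral radius $\rho>1$. Moreover, $Q\succ0$, $R>0$, and $P\succ0$ solves $P=Q+A^TPA-\bar RK^TK$, where $\bar R=R+B^TPB$ and $K=\bar R^{-1}B^TPA$.

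**Assumption 2.** The set $\mathcal U$ is a closed interval with $0$ in its interior.

Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$ and $B=(B_u,B_s)$, where $A_u$ carries the $n_u$ eigenvalues of modulus greater than one. Let $\rho_-$ be the smallest of these moduli. The following assumptions are used only where stated.

**Assumption 3.** The matrix $A_s$ is Schur, and the eigenvalues of $A_u$ are simple.

**Assumption 4.** Assumption 3 holds, $a=\rho$ is an eigenvalue of $A$, and all other eigenvalues have smaller modulus.

As in [2], the plant and optimizer evolve according to
$$z^k=\mathcal T^\ell(z^{k-1},x_k),\qquad x_{k+1}=Ax_k+Be_0^Tz^k, \tag{3}$$
where $\mathcal T^\ell$ denotes $\ell$ solver iterations. We call $\ell\ge1$ *stabilizing* if the origin of (3) is locally asymptotically stable.

## III. Optimization Strategy

### A. Preconditioned Gradient Methods

A diagonal change of variables and a step size combine into one matrix $D=\operatorname{diag}(d_0,\dots,d_{N-1})\succ0$. Since $\mathcal Z$ is a box, the iteration in the original variables is
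$$y^{(j)}=z^{(j)}+\beta_j\big(z^{(j)}-z^{(j-1)}\big),\qquad z^{(j+1)}=\Pi_{\mathcal Z}\big[y^{(j)}-D(Hy^{(j)}+Gx)\big], \tag{4}$$
where $z^{(-1)}=z^{(0)}$ is the warm start.

The projected gradient method (PGM) has $\beta_j=0$, and we call $D$ *admissible* for it if $\lambda^+(DH)<2$. The accelerated method (APGM) may use any preassigned $\beta_j\in[0,1]$, and $D$ is admissible for it if $\lambda^+(DH)\le1$. Set
$$\tau=\ell\ \text{ for the PGM},\qquad \tau=\ell^2\ \text{ for the APGM}.$$

Let $\ell_N(D)$ be the least stabilizing count. The unpreconditioned baseline is $D=I/L$, where $L=\lambda^+(H)$. Let $\kappa^*$ be the minimum of $\kappa(DH)$ over positive diagonal $D$, and call $D$ *$\gamma$-optimal* if $\kappa(DH)\le\gamma\kappa^*$. The recommendation of [2] corresponds to $\gamma=1$. Finally, let $S=-H^{-1}G$.

**Lemma 1.** *Let $D$ be admissible. Near the origin, $\mathcal T^\ell(z,x)=Sx+p(DH)(z-Sx)$, where the polynomial $p$ satisfies*
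$$|p(h)|\le1,\qquad 1-p(h)\le\tau h \tag{5}$$
*on the spectrum of $DH$.*

*Proof.* Near the origin all projections are inactive. For the PGM, $p(h)=(1-h)^\ell$, which satisfies (5) on $[0,2]$.

For the APGM, $p=p_\ell$, where $p_{-1}=p_0=1$, $p_{j+1}=(1-h)\hat p_j$ and $\hat p_j=p_j+\beta_j(p_j-p_{j-1})$. Expanding gives
$$hp_j^2+(\hat p_j-p_j)^2-hp_{j+1}^2-(p_{j+1}-p_j)^2=h(\hat p_j-p_j)^2+h^2(1-h)\hat p_j^2\ge0 .$$
Thus $hp_j^2+(p_j-p_{j-1})^2\le h$ by induction, and $|p_j|\le1$. Since $p_{j+1}-p_j=(1-h)\beta_j(p_j-p_{j-1})-hp_j$, we have $|p_{j+1}-p_j|\le(j+1)h$. Summing proves (5). ∎

### B. Properties of the Hessian

Let $T$ be the $N\times N$ lower triangular Toeplitz matrix with first column $s_0=1$, $s_j=-K(A-BK)^{j-1}B$. Let $V=[A_u^{-1}B_u\ \cdots\ A_u^{-N}B_u]$. The next lemma is proved in Appendix A.

**Lemma 2.**

*(i) We have $f(z,x)=\|x\|_P^2+\|z-Sx\|_H^2$, $H\succeq RI$, $\|S\|\le C$ and $\bar RH^{-1}=TT^T$.*

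*(ii) For all $i$ and $D$, we have $H_{00}\ge c\rho^{2N}$, $H_{ii}\le C\rho^{-2i}H_{00}$ and $d_0/d_i\le C\kappa(DH)/\kappa(H)$.*

*(iii) Under Assumption 3,*
$$c\|z\|_H^2\le\|z\|^2+\|A_u^NVz\|^2\le C\|z\|_H^2. \tag{6}$$

*(iv) Under Assumption 4, let $v=(a^{-i})_{i<N}$ and $L_0=L/\|v\|^2$. Then $\|H/L_0-vv^T\|\to0$ as $N\to\infty$.*

Every admissible $D$ has $d_0H_{00}\le\lambda^+(DH)<2$. Hence
$$\varepsilon:=\tau d_0\le C\tau\rho^{-2N}. \tag{7}$$

## IV. Stability Analysis of the Coupled System

### A. The Optimizer as a Compensator

By Lemma 1, (3) is linear near the origin. A Schur complement shows that its characteristic polynomial is $\det(\lambda I-p(DH))\,g(\lambda)$, where
$$g(\lambda)=\det\big(\lambda I-A-B\mathcal K(\lambda)\big),\quad \mathcal K(\lambda)=e_0^TF_\lambda(DH)S,\quad F_\lambda=\frac{\lambda(1-p)}{\lambda-p}. \tag{8}$$
A zero of $g$ with $|\lambda|>1$ therefore makes the origin unstable. For fixed $\delta>0$, (5) gives
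$$|F_\lambda(h)|\le C\min(1,\tau h)\qquad\text{if }|\lambda|\ge1+\delta. \tag{9}$$

Let $\tilde H=D^{1/2}HD^{1/2}$. Define a probability measure $\mu$ on its spectrum by $\int\phi\,d\mu=e_0^T\phi(\tilde H)e_0=e_0^T\phi(DH)e_0$. This measure records how the applied input is distributed over the modes of the optimizer.

**Lemma 3.** *For every function $\phi$ on the spectrum of $\tilde H$ and every $z$,*
$$|e_0^T\phi(DH)z|\le\max_i\sqrt{d_0/d_i}\;\|\phi\|_{L^2(\mu)}\|z\|, \tag{10a}$$
$$|e_0^T\phi(DH)z|\le\sqrt{d_0}\;\max_h\frac{|\phi(h)|}{\sqrt h}\;\|z\|_H. \tag{10b}$$
*Moreover, for every $\eta>0$ and every $\zeta\in\mathbb R^N$ with $\zeta_0=1$,*
$$\mu(h>\eta)\le1-\Big(\sum_i\zeta_i^2\,d_0/d_i\Big)^{-1}+2\sqrt{d_0/\eta}\,\|\zeta\|_H. \tag{11}$$

*Proof.* We have $e_0^T\phi(DH)z=\sqrt{d_0}\,e_0^T\phi(\tilde H)D^{-1/2}z$ and $\|\tilde H^{1/2}D^{-1/2}z\|=\|z\|_H$. The Cauchy–Schwarz inequality gives (10).

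For (11), let $y=\sqrt{d_0}D^{-1/2}\zeta$, so that $y_0=1$ and $y^T\tilde Hy=d_0\|\zeta\|_H^2$. The component of $y$ in the eigenspaces with $h>\eta$ has norm at most $t=\sqrt{d_0/\eta}\,\|\zeta\|_H$. Therefore
$$1=e_0^Ty\le\sqrt{1-\mu(h>\eta)}\,\|y\|+t.$$
Since $\|y\|\ge1$, it follows that $1-\mu(h>\eta)\ge\|y\|^{-2}-2t$. ∎

### B. The Benefit of Preconditioning Is Bounded

We first establish the baseline for our comparisons. Its proof is in Appendix B.

**Theorem 1.** *Let Assumption 3 hold and $D=I/L$. There are $c,C>0$ such that, for all large $N$, every PGM count with $C(\rho/\rho_-)^{2N}\le\ell\le c\rho^{2N}$ is stabilizing. If $n_u=1$, this holds for all $1\le\ell\le c\rho^{2N}$.*

**Theorem 2.** *Let $D$ be admissible with $\kappa(DH)\le\kappa(H)$. Every stabilizing count satisfies $\tau\ge c(\rho/\rho_-)^{2N}$. Consequently, under Assumption 3, the PGM has $\ell_N(D)\ge c\,\ell_N(I/L)$ for all large $N$.*

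*Proof.* Fix $\delta>0$ with $1+\delta<\rho_-$. By Lemma 2, (9) and (10a), $\|\mathcal K(\lambda)\|\le C$ for $|\lambda|>1+\delta$. On this domain, including infinity, $\hat g(\lambda)=\lambda^{-n}g(\lambda)$ is analytic, is bounded by a constant $C_1$, and satisfies $\hat g(\infty)=1$. Stability makes it zero-free.

Let $\lambda_*$ be an eigenvalue of $A$ of modulus $\rho_-$. Harnack's inequality for $\log(C_1/|\hat g|)$ gives $|g(\lambda_*)|\ge c$. On the other hand, $g(\lambda_*)=-\mathcal K(\lambda_*)x_*$, where $x_*=\operatorname{adj}(\lambda_*I-A)B$ satisfies $Ax_*=\lambda_*x_*$. Hence $\|Sx_*\|_H^2\le f(0,x_*)\le C\rho_-^{2N}$. By (7), (9) and (10b),
$$c\le|g(\lambda_*)|\le C\sqrt\tau\,(\rho_-/\rho)^N.$$
The last claim follows from Theorem 1. ∎

### C. Instability under Jacobi Scaling

Jacobi scaling takes $d_i\propto1/H_{ii}$. Its condition number is within a factor $N$ of optimal [15]. The next result needs neither Assumption 3 nor Assumption 4.

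**Theorem 3.** *There is $c>0$ such that, for all large $N$ and every admissible Jacobi scaling, the origin is unstable whenever $\tau\le c\rho^{2N}$.*

*Proof.* Fix a closed disc in $|\lambda|>1$ that contains an eigenvalue of $A$ and has none on its boundary. By Rouché's theorem, it suffices to make $\|\mathcal K\|$ small on that boundary.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity. For an integer $M$ and $N>nM$, define a real vector $\zeta$ by
$$\sum_i\zeta_iy^i=\prod_{k=1}^n\Big(1-\frac1M\sum_{j=1}^M(\lambda_ky)^j\Big).$$
On the circle $|y|=1/\rho$, each factor has modulus at most $2$ and root-mean-square distance at most $M^{-1/2}$ from $1$. Telescoping the product and using Parseval's identity gives
$$\sum_{i\ge1}\zeta_i^2\rho^{-2i}\le4^n/M.$$

Starting from $\xi_0=0$, the input $\zeta$ produces
$$\xi_{nM+1}=\prod_{k=1}^n\Big(A^M-\frac1M\sum_{j=1}^M\lambda_k^jA^{M-j}\Big)B.$$
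The $k$th factor is divisible by $A-\lambda_kI$, so this state is zero by the Cayley–Hamilton theorem. Thus $\|\zeta\|_H\le C_M$, with $C_M$ independent of $N$.

By Lemma 2(ii), $d_0/d_i\le C\rho^{-2i}$. Apply (11) with $\eta=\sqrt{d_0/\tau}$, for which $\tau\eta=d_0/\eta=\sqrt\varepsilon$. Together with (9) and (10a), this gives
$$\|\mathcal K(\lambda)\|^2\le C\big(\mu(h>\eta)+\varepsilon\big)\le C\big(M^{-1}+C_M\varepsilon^{1/4}+\varepsilon\big),$$
where $C$ does not depend on $M$. Choose $M$ large, and then use (7) to choose $c$ small. ∎

Under Assumption 3, Theorems 1 and 3 show that Jacobi scaling multiplies the least stabilizing PGM count by at least $c\rho_-^{2N}$.

### D. The Share of the First Input

For one unstable pole, there is an explicit obstruction that involves only the leading entries of $D$.

**Proposition 1.** *Let Assumption 4 hold with $n_u=1$. Fix $M\ge1$ and $0<w<1-1/a$. There is $c>0$ with the following property. If $N>M$, $D$ is admissible, and*
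$$d_0\le w\sum_{i=0}^Md_ia^{-2i}, \tag{12}$$
*then the closed loop has a real eigenvalue greater than one whenever $\tau\le ca^{2N}$.*

*Proof.* Fix a real $\lambda$ with $1<\lambda<a/(1+aw)$. By (7), we may assume $\varepsilon\le1$. Let $k^TA=ak^T$ with $k^TB=a$, which is possible by stabilizability.

The input sequence $-(k^Tx)e_0$ moves $x$ into the stable subspace in one step, so its cost is at most $C\|x\|^2$. Lemma 2(i) then gives $\|Sx+(k^Tx)e_0\|_H\le C\|x\|$. By (9) and (10b),
$$\mathcal K(\lambda)=-mk^T+O(\sqrt\varepsilon),\qquad m=\int F_\lambda\,d\mu .$$
The determinant in (8) is affine in $\mathcal K(\lambda)$, so
$$g(\lambda)=\det(\lambda I-A_s)\,(\lambda-a+am)+O(\sqrt\varepsilon).$$

To bound $m$, put $\bar d=\sum_{i=1}^Md_ia^{-2i}$. Take $\zeta_0=1$, $\zeta_i=-d_ia^{-i}/\bar d$ for $1\le i\le M$, and $\zeta_i=0$ otherwise. Then $V\zeta=0$ and $|\zeta_i|\le a^i$, so $\|\zeta\|_H\le C$ by (6). Moreover,
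$$\sum_i\zeta_i^2d_0/d_i=1+d_0/\bar d\le\frac1{1-w}.$$
With $\eta=\sqrt{d_0/\tau}$, (11) gives $\mu(h>\eta)\le w+C\varepsilon^{1/4}$. Use $0\le F_\lambda\le\lambda$ above $\eta$ and (9) below it to obtain $m\le\lambda w+C\varepsilon^{1/4}$.

Since $\det(\lambda I-A_s)>0$ and $\lambda(1+aw)<a$, we have $g(\lambda)<0$ for small $\varepsilon$. As $g$ tends to $+\infty$ along the real axis, it has a zero beyond $\lambda$. ∎

### E. Properties of Optimal Preconditioners

Let Assumption 4 hold. Set $\sigma_j=s_ja^{-j}$ for $j\ge0$ and $\hat\sigma=\max_{|y|=1}|\sum_j\sigma_jy^j|$. The matrix determinant lemma gives
$$\sum_{j\ge0}\sigma_jy^j=\frac{\det(aI-yA)}{\det(aI-y(A-BK))},\qquad\text{so}\quad\sum_{j\ge0}\sigma_j=0. \tag{13}$$

Call a summable sequence $\omega$ *feasible* if, for every finitely supported $y$,
$$q(y):=\sum_{k\ge0}a^{-2k}\Big|\sum_{j\ge0}\sigma_jy_{k+j}\Big|^2\le\sum_{i\ge0}\omega_i|y_i|^2. \tag{14}$$
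Feasible sequences are positive. By dominated convergence, they satisfy (14) for all bounded complex $y$.

If $y$ is supported on $\{0,\dots,N-1\}$, then $q(y)=\|T^T(a^{-i}y_i)_i\|^2$. Hence, with $\omega_i=d_ia^{-2i}$, inequality (14) holds for all such $y$ exactly when $D\succeq TT^T$. By Lemma 2(i), this means $\lambda^-(DH)\ge\bar R$.

In particular, $\omega_i=(\bar R/R)a^{-2i}$ is feasible. Every feasible sequence has $\omega_0\ge q(e_0)=1$. Thus the infimum $J^*$ of $\|\omega\|_1$ over feasible $\omega$ lies in $[1,\infty)$.

**Lemma 4.** *Let $N\to\infty$ along a sequence, and let $D=D_N$ be $\gamma_N$-optimal with $\gamma_N\to\gamma$. Along a subsequence, $\omega_i^N=\bar Rd_ia^{-2i}/\lambda^-(DH)$ converges for every $i$. The limit $\omega$ is feasible and satisfies $\|\omega\|_1\le\gamma J^*$.*

*Proof.* Take a feasible $\omega'$, an integer $M$ and $\delta>0$. Define
$$d_i'=(1+\delta)\omega_i'a^{2i}\quad(i\le M),\qquad d_i'=(1+\delta^{-1})\bar R/R\quad(i>M).$$
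A positive semidefinite matrix with diagonal blocks $X,Z$ is bounded above by $\operatorname{diag}((1+\delta)X,(1+\delta^{-1})Z)$. Since $TT^T\preceq(\bar R/R)I$, we obtain $D'\succeq TT^T$. The entries of $D'$ are bounded independently of $N$, so Lemma 2(iv) yields
$$\bar R\kappa^*\le\lambda^+(D'H)=L_0\big(v^TD'v+o(1)\big).$$
Let $N\to\infty$, then $M\to\infty$, then $\delta\to0$. Taking the infimum over $\omega'$ gives $\limsup\bar R\kappa^*/L_0\le J^*$.

Now rescale $D$ so that $\lambda^-(DH)=\bar R$. For fixed $M$, apply Lemma 2(iv) to the leading block of $\tilde H$ of order $M+1$. This gives
$$\gamma_N\bar R\kappa^*\ge\lambda^+(DH)\ge L_0(1-o(1))\sum_{i\le M}\omega_i^N .$$
A diagonal argument produces an entrywise limit whose partial sums are at most $\gamma J^*$. Inequality (14) passes to the limit for each finitely supported $y$. ∎

**Lemma 5.** *Let $\omega$ be feasible and $w=\omega_0/\|\omega\|_1$.*

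*(i) If $w\ge1/2$, then $J^*\le4w(1-w)\|\omega\|_1$.*

*(ii) If $\|\omega\|_1=J^*$, then $\omega_0\le\|\sigma\|_1$ and $w\le(1-a^{-2})\|\sigma\|_1/\hat\sigma^2$.*

*Proof.* (i) Let $\theta=2w-1\ge0$. By (13), subtracting $\theta y_0$ from every entry of $y$ does not change $q(y)$. Therefore
$$q(y)\le(1-\theta)^2\omega_0|y_0|^2+\sum_{i\ge1}\omega_i|y_i-\theta y_0|^2 .$$
Now use $|y_i-\theta y_0|^2\le(1+\theta)(|y_i|^2+\theta|y_0|^2)$. The resulting coefficients form a feasible sequence with sum
$$\big[(1-\theta)^2w+(1+\theta)^2(1-w)\big]\|\omega\|_1=4w(1-w)\|\omega\|_1 .$$

(ii) Put $b=\|\sigma\|_1-1>0$ and $t=\omega_0-1$, and suppose $t>b$. Write $q(y)=|y_0+Y|^2+q'(y)$, where $Y=\sum_{j\ge1}\sigma_jy_j$ and $q'$ does not involve $y_0$. Maximizing over $y_0$ shows that (14) is equivalent to
$$q'(y)+(1+1/t)|Y|^2\le\sum_{i\ge1}\omega_i|y_i|^2 .$$
Also, $|Y|^2\le b\sum_{i\ge1}|\sigma_i||y_i|^2$. Feasibility is therefore preserved if we replace $\omega_0$ by $1+b$ and add $(1-b/t)|\sigma_i|$ to each other $\omega_i$. The sum changes by $-(t-b)^2/t<0$, contradicting minimality. Hence $\omega_0\le\|\sigma\|_1$.

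Finally, testing (14) on the powers of a complex number of modulus one gives $\|\omega\|_1\ge\hat\sigma^2/(1-a^{-2})$. ∎

### F. Instability under Optimal Preconditioning

We can now prove the main result.

**Theorem 4.** *Let Assumption 4 hold with $n_u=1$. Fix $\gamma\ge1$, and suppose that either*

*(i) $a>2$ and $\gamma<a^2/(4(a-1))$; or*

*(ii) $\gamma$ is sufficiently close to $1$ and*
$$(1+1/a)\|\sigma\|_1<\hat\sigma^2. \tag{15}$$

*Then there is $c>0$ such that, for all large $N$ and every admissible $\gamma$-optimal $D$, the origin is unstable whenever $\tau\le ca^{2N}$. Thus*
$$\ell_N(D)>ca^{2N}\ \text{ for the PGM},\qquad \ell_N(D)>\sqrt c\,a^N\ \text{ for the APGM},$$
*whereas $\ell_N(I/L)=1$ for both methods. For every such plant, with any $a>1$, inequality (15) holds on a nonempty open set of weights $(Q,R)$.*

*Proof.* The two methods coincide at $\ell=1$, so $\ell_N(I/L)=1$ follows from Theorem 1.

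Suppose the instability claim fails. Then there is a sequence with $N\to\infty$ and $\tau a^{-2N}\to0$ along which $D$ is $\gamma_N$-optimal and the origin is not unstable. Here $\gamma_N=\gamma$ in case (i), and $\gamma_N\to1$ in case (ii). Let $\omega$ be a limit from Lemma 4, and set $w=\omega_0/\|\omega\|_1$.

We claim that $w<1-1/a$. In case (i), the opposite inequality gives $w>1/2$, and Lemma 5(i) yields the contradiction
$$1\le4w(1-w)\gamma\le\frac{4(a-1)}{a^2}\gamma<1 .$$
In case (ii), $\|\omega\|_1=J^*$, so the claim follows from Lemma 5(ii) and (15).

Choose $w'\in(w,1-1/a)$, and then $M$ with $\omega_0<w'\sum_{i\le M}\omega_i$. Far along the subsequence, $D$ satisfies (12) with $w'$ in place of $w$. This contradicts Proposition 1.

For the last assertion, take $k$ as in Proposition 1, $Q=kk^T+\delta I$ and $R=\delta$. The feedback $u=-k^Tx$ is stabilizing and makes $k^Tx$ vanish after one step. Hence $Q\preceq P\preceq kk^T+O(\delta)I$. As $\delta\to0$, it follows that $K\to k^T$. Since $A-Bk^T$ is Schur and $k^T(A-Bk^T)=0$, we get $\sigma\to(1,-1,0,\dots)$ in the $1$-norm. The limit of (15) is $2(1+1/a)<4$, which is true. Openness follows from the continuous dependence of $K$ on the weights. ∎

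With several unstable poles, we obtain instability outside a bounded number of octaves of $\ell$.

**Theorem 5.** *Let Assumption 4 hold and $|\det A_u|>\|\sigma\|_1$. There are $c,C>0$ with the following property. For all large $N$ and every $1$-optimal $D$ with $\lambda^+(DH)\le1$, the stabilizing PGM counts $\ell\le ca^{2N}$ lie in at most $C$ of the intervals $[2^j,2^{j+1})$.*

*Proof.* For $0<\delta<1$, call $\ell$ *$\delta$-regular* if $\mu([\delta/\ell,1/(\delta\ell)])\le\delta$. Each point belongs to these windows for $\ell$ in at most $2+2\log_2(1/\delta)$ octaves. Hence at most $(2+2\log_2(1/\delta))/\delta$ octaves contain an irregular count. It suffices to exclude a sequence of stabilizing $\delta$-regular counts with $N\to\infty$, $\delta\to0$ and $\ell d_0\to0$.

Let $\phi$ be the indicator of $h>1/\ell$. Below the window, $|F_\lambda|\le C\delta$ by (9). Above it, $0\le p\le e^{-1/\delta}$. Thus $\|F_\lambda-\phi\|_{L^2(\mu)}\to0$, locally uniformly in $|\lambda|>1$.

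By Lemma 2(ii) and (10a), along a subsequence, both $e_0^T\phi(DH)S$ and $\mathcal K(\lambda)$ converge to a constant row $-K_\infty$. We may also assume that $\mu(h>1/\ell)\to\bar\mu$. By Hurwitz's theorem, $A-BK_\infty$ has spectral radius at most one.

For $x$ in the stable subspace, $\|Sx\|_H\le C\|x\|$, so (10b) gives $K_\infty x=0$. For $x=(A_u^{-1}B_u,0)$, the input $-e_0$ cancels the unstable state. Hence $\|Sx+e_0\|_H\le C$, and (10b) gives $K_\infty x=\bar\mu$. The matrix $A-BK_\infty$ is therefore block triangular, and the determinant of its first block shows that
$$|\det A_u|(1-\bar\mu)\le1 .$$

Now apply (11) with $\eta=1/\ell$ and $\zeta=Te_0$, for which $\|\zeta\|_H^2=\bar R$. In the normalization of Lemma 4 we have $D\succeq\zeta\zeta^T$, so $\sum_i\zeta_i^2d_0/d_i\le\omega_0^N$. Lemmas 4 and 5(ii) give $1-\bar\mu\ge1/\|\sigma\|_1$, contradicting the hypothesis. ∎

By Theorem 1, the unpreconditioned method is stable throughout order $N$ octaves in the same range. By (13), $\|\sigma\|_1\le\prod_k\frac{a+|\lambda_k|}{a-1}$, where the product is over the eigenvalues of $A$. For example, Theorem 5 applies with any weights to a second-order plant with poles $4$ and $2$.

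## V. Discussion and Examples

### A. Scalar Plants

For scalar plants, the baseline holds for every horizon and every iteration count.

**Proposition 2.** *Let $n=1$, $A=a>1$ and $B=1$. Suppose $\lambda^+(DH)=1$, $d_0=\min_id_i$, and $\mu(\{1\})(1-Rd_0)>1-1/a$. Then every PGM count $\ell\ge1$ is stabilizing. These conditions hold for $D=I/L$ and all $N,Q,R$.*

*Proof.* Here $G=a(H-RI)e_0$, so (8) becomes
$$g(\lambda)=\lambda-a+a\int F_\lambda(h)\Big(1-\frac{Rd_0}h\Big)d\mu=\lambda-a'+\sum_jc_j\frac{\lambda(1-p_j)}{\lambda-p_j}. \tag{16}$$
The sum runs over the eigenvalues $h_j<1$ of $\tilde H$, with $p_j=p(h_j)\in(0,1)$, and $a'=a-a\mu(\{1\})(1-Rd_0)\in(0,1)$. Since $\tilde H\succeq Rd_0I$, we have $c_j\ge0$. Also, $\sum_jc_j\le a'$.

Thus $g>0$ on $[1,\infty)$ and $g<0$ on $(-\infty,-1]$. At a nonreal zero, the equations $\operatorname{Im}(g/\lambda)=0$ and $\operatorname{Im}g=0$ give
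$$\frac{a'}{|\lambda|^2}=\sum_j\frac{c_j(1-p_j)}{|\lambda-p_j|^2}\ge\sum_j\frac{c_jp_j(1-p_j)}{|\lambda-p_j|^2}=1 .$$
Hence $|\lambda|<1$, which proves stability.

For $D=I/L$, the matrix $\bar H=H-RI$ has positive entries and satisfies $\bar H_{ij}\ge a\bar H_{i+1,j}$. Its Perron vector therefore decreases by at least a factor $a$ per entry, so
$$\mu(\{1\})\ge\frac{1-a^{-2}}{1-a^{-2N}}.$$
The Riccati equation gives $P>R(a^2-1)$, whence $L\ge R+P\sum_{i<N}a^{2i}\ge Ra^{2N}$. Therefore $\mu(\{1\})(1-R/L)\ge1-a^{-2}>1-1/a$. ∎

**Example.** The loss is already visible at $N=2$. Take $a=3$, $B=R=1$ and $Q=0.9$. Then
$$P=9,\qquad H=\begin{bmatrix}82.9&27\\27&10\end{bmatrix}.$$
Jacobi scaling is optimal for $2\times2$ matrices [11], and it lowers the condition number from about $84.3$ to $31.1$.

With $\lambda^+(DH)=1$, the numerator of (16) is $(\lambda-a')(\lambda-p_1)+c_1(1-p_1)\lambda$. Here $a'\approx1.509$, $c_1=a'-0.3$ and $p_1\approx0.96787^\ell$. This quadratic is positive at $\pm1$, so it is Schur exactly when $a'p_1<1$, that is, when $\ell\ge13$. Without preconditioning, every $\ell\ge1$ is stabilizing by Proposition 2.

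### B. Sharpness

Define $\gamma_a=a^2/(4(a-1))$ for $a\ge2$, and $\gamma_a=1$ for $a<2$. The next result shows that the factor in Theorem 4(i) cannot be raised. It also shows that no factor above one works for all weights when $\sqrt2<a\le2$.

**Proposition 3.** *Let $n=1$, $A=a>\sqrt2$, $B=R=1$ and $\gamma>\gamma_a$. For sufficiently small $Q>0$ and all large $N$, some $\gamma$-optimal $D$ makes every PGM count $\ell\ge1$ stabilizing.*

*Proof.* Put $w_I=1-a^{-2}$. Choose $w$ with $\max(\frac12,1-\frac1a)<w<w_I$ and $4w(1-w)\gamma>1$. Define $\delta\in(0,1)$ by $w=\delta w_I/(\delta w_I+1-w_I)$. Let $\Delta=\operatorname{diag}(\delta,1,\dots,1)$ and $D=\Delta/\lambda^+(\Delta H)$. By Lemma 2(iv), $\mu(\{1\})\to w$ and $d_0\to0$. Thus Proposition 2 applies for large $N$.

It remains to bound the condition number. Let $\hat v=v/\|v\|$ and $H_0=I+(a^{2N}-1)\hat v\hat v^T$. For $\xi_0=0$, we have $z^TH_0z=\|z\|^2+(a^2-1)\xi_N^2$. Solving the dynamics backward gives $\sum_i\xi_i^2\le C(\|z\|^2+\xi_N^2)$, with $C$ depending only on $a$. Also, $P\downarrow a^2-1$ as $Q\downarrow0$. Hence $H_0\preceq H\preceq(1+o(1))H_0$ as $Q\to0$, uniformly in $N$, and it suffices to treat $H_0$.

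Let $\check v$ be $\hat v$ with its first sign reversed. These vectors have the same norm in every diagonal metric. Therefore every positive diagonal $D'$ satisfies
$$\kappa(D'H_0)\ge\frac{\check v^TH_0^{-1}\check v}{\hat v^TH_0^{-1}\hat v}=a^{2N}\big(4w_I(1-w_I)+o(1)\big).$$

On the plane spanned by $e_0$ and $\hat v$, the matrix $\Delta H_0$ has determinant $\delta a^{2N}$ and trace $a^{2N}(\delta w_I+1-w_I+o(1))$. Its smaller eigenvalue there tends to a limit below one, and it is the identity on the orthogonal complement. Consequently,
$$\kappa(\Delta H_0)=a^{2N}\Big(\frac{w_I(1-w_I)}{w(1-w)}+o(1)\Big).$$
The ratio to the optimum is at most $1/(4w(1-w))+o(1)$, which is below $\gamma$ for large $N$. ∎

### C. Design Implications and Scope

Condition (12) is linear in $D$. For a plant covered by Proposition 1, it can be checked on a proposed preconditioner, or excluded by adding a constraint to the semidefinite program. Excluding it removes this obstruction, but we do not claim that this suffices for stability in general.

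The comparisons use the unpreconditioned step $1/\lambda^+(H)$, which is the step of the accelerated method in [2]. The PGM lower bounds in Theorems 2–4 cover every convergent step, including the step $2/(\lambda^++\lambda^-)$ used in [2]. Theorem 1 makes no claim for that longer step.

All results concern local stability, and we give no bound on the decay rate or the region of attraction. The cart-pendulum of [2] is covered by Theorem 3, but its integrator places it outside Theorems 1, 4 and 5.

## VI. Conclusion

For unstable single-input plants, the condition number can be a misleading objective when preconditioning TDO-MPC. At small iteration counts, the preconditioner determines how much of the stabilizing action reaches the applied input. Under the stated spectral assumptions, lowering the condition number saves at most a constant factor in PGM iterations, while minimizing it can cost a factor exponential in the horizon. Multi-input plants, the exceptional counts in Theorem 5, and an exact criterion for $1<a\le2$ remain open.

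## References

[1] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 2020.

[2] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," arXiv:2009.12294.

[3] S. Richter, C. N. Jones, and M. Morari, "Computational complexity certification for real-time MPC with input constraints based on the fast gradient method," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] J. Leung, D. Liao-McPherson, and I. Kolmanovsky, "A computable plant-optimizer region of attraction estimate for time-distributed linear model predictive control," *Proc. American Control Conf.*, 2021.

[5] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, "On the finite-time behavior of suboptimal linear model predictive control," arXiv:2305.10085.

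[6] Y. Chen, F. Bullo, and E. Dall'Anese, "Sampled-data systems: Stability, contractivity and single-iteration suboptimal MPC," arXiv:2505.18336.

[7] S. Di Gregorio, G. Carnevale, and G. Notarstefano, "Suboptimal and reduced-order MPC via timescale separation," arXiv:2606.24641.

[8] I. McInerney, E. C. Kerrigan, and G. A. Constantinides, "Horizon-independent preconditioner design for linear predictive control," arXiv:2010.08572.

[9] S. van Leeuwen and I. Kolmanovsky, "Suboptimal shrinking horizon MPC with a lower Hessian condition number from adjustable terminal cost," arXiv:2512.03410.

[10] S. Amari et al., "When does preconditioning help or hurt generalization?" *Proc. ICLR*, 2021.

[11] G. E. Forsythe and E. G. Straus, "On best conditioned matrices," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[12] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.

[13] G. C. Goodwin, M. M. Seron, and J. A. De Doná, *Constrained Control and Estimation*. Springer, 2005.

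[14] E. Priola and J. Zabczyk, "Null controllability with vanishing energy," *SIAM J. Control Optim.*, vol. 42, 2003.

[15] A. van der Sluis, "Condition numbers and equilibration of matrices," *Numer. Math.*, vol. 14, 1969.

## Appendix

### A. Proof of Lemma 2

(i) Completing squares with the Riccati equation gives
$$f(z,x)=\|x\|_P^2+\bar R\sum_{i<N}|z_i+K\xi_i|^2 .$$
The unconstrained minimum is therefore $\|x\|_P^2$, which proves the first identity. The bound $f(z,x)\ge R\|z\|^2$ gives $H\succeq RI$ and $R\|Sx\|^2\le\|x\|_P^2$. When $x=0$, the sequence $(z_i+K\xi_i)_i$ equals $T^{-1}z$. Hence $H=\bar RT^{-T}T^{-1}$.

(ii) The entry $H_{ii}$ is comparable to $\sum_{t<N-i}\|A^tB\|^2$. Let $r+1$ be the largest size of a Jordan block of $A$ with eigenvalue of modulus $\rho$. Both $\|A^t\|$ and $\|A_u^t\|$ are comparable to $(t+1)^r\rho^t$. Controllability of $(A_u,B_u)$ gives $\sum_{j<n_u}\|A_u^{t-j}B_u\|^2\ge c\|A_u^t\|^2$. Thus $H_{ii}$ is comparable to $(N-i)^{2r}\rho^{2(N-i)}$, which proves the first two bounds.

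It follows that $\kappa(H)\le\operatorname{tr}(H)/R\le CH_{00}$. The third bound now follows from
$$\lambda^+(DH)\ge d_0H_{00},\qquad \frac1{\lambda^-(DH)}\ge\frac{(H^{-1})_{ii}}{d_i}\ge\frac1{\bar Rd_i}.$$

(iii) For $x=0$, the unstable part of $\xi_N$ is $A_u^NVz$. This gives the right inequality in (6). For the left one, propagate the stable part of the state forward from time $0$ and the unstable part backward from time $N$. Both recursions are exponentially stable, so $\sum_{i\le N}\|\xi_i\|^2\le C(\|z\|^2+\|A_u^NVz\|^2)$.

(iv) If $v^Tz=0$, then $Vz$ has no modal component associated with $a$. Since $\|V\|\le C$ and $L\ge H_{00}\ge ca^{2N}$, (6) gives $\|z\|_H^2\le o(L)\|z\|^2$ on $v^\perp$. The cross terms between $v$ and $v^\perp$ are $o(L)$ by the Cauchy–Schwarz inequality. As $\|H\|=L$, the claim follows. ∎

### B. Proof of Theorem 1

*Spectral splitting.* As $N\to\infty$, $VV^T$ converges to a matrix $Y\succ0$ with $A_uYA_u^T=Y+B_uB_u^T$. By (6) and the min–max principle, $H$ has $n_u$ *large* eigenvalues in $[c\rho_-^{2N},C\rho^{2N}]$. Its other eigenvalues lie in $[R,C]$.

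Let $\Pi_u$ project orthogonally onto the large eigenspaces, and let $\Pi_V=V^T(VV^T)^{-1}V$. By (6), $\|\Pi_u(I-\Pi_V)\|\to0$. The two projectors have equal rank, so $\|\Pi_u-\Pi_V\|\to0$.

Under the input $Sx$, the terminal state has norm at most $C\|x\|$. Its unstable part is $A_u^N(x_u+VSx)$, so $VSx\to-x_u$. Hence
$$e_0^T\Pi_uS\to-K_e,\qquad K_ex=B_u^TA_u^{-T}Y^{-1}x_u .$$
The matrix $A-BK_e$ is block triangular with diagonal blocks $YA_u^{-T}Y^{-1}$ and $A_s$, so it is Schur.

*Reduction to a limit.* Put $\alpha=\ell/L$. At an eigenvalue $h$ of $H$, the residual is $p=(1-h/L)^\ell\le e^{-\alpha h}$. The upper bound on $\ell$ makes $\alpha$ small, and the lower bound makes $p$ small at the large eigenvalues. If $n_u=1$, the only large eigenvalue is $L$, where $p=0$ for every $\ell\ge1$.

It therefore suffices to exclude a sequence along which $N\to\infty$, $\alpha\to0$, $p\to0$ at the large eigenvalues, and the closed loop has an eigenvalue with $|\lambda|\ge1$. Since $0\le p<1$, (8) provides a unit vector $x$ with
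$$\lambda x=Ax+Be_0^TF_\lambda(H/L)Sx .$$
Here $|F_\lambda|\le1$, so $\lambda$ is bounded. At the large eigenvalues, $F_\lambda\to1$. At the others,
$$F_\lambda=\frac{\lambda\hat h}{\hat h+\nu},\qquad \hat h=\frac{1-p}\alpha=h+O(\alpha),\qquad\nu=\frac{\lambda-1}\alpha .$$

If $|\nu|\to\infty$ along a subsequence, then $\|F_\lambda(H/L)-\Pi_u\|\to0$. A limit point of $\lambda$ is then an eigenvalue of $A-BK_e$, which is impossible.

Otherwise, we may assume $\nu\to\nu_*$. Then $\lambda\to1$, and $|1+\alpha\nu|\ge1$ implies $\operatorname{Re}\nu_*\ge0$. Moreover, $\|F_\lambda(H/L)-H(H+\nu_*I)^{-1}\|\to0$. Let $z=-(H+\nu_*I)^{-1}Gx$, and let $\xi$ be its predicted trajectory from $x$. The eigenvalue equation gives $\xi_1-\xi_0\to0$. We show that this is also impossible.

*Energy estimate.* Since $z-Sx=-\nu_*(H+\nu_*I)^{-1}Sx$, Lemma 2(i) gives $f(z,x)\le C\|x\|^2$. In particular, $\sum_i\|\xi_i\|^2\le C$.

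Define $\pi_N=P\xi_N$ and $\pi_i=Q\xi_i+A^T\pi_{i+1}$. The equation for $z$ reads $(R+\nu_*)z_i+B^T\pi_{i+1}=0$. For any plant trajectory $(\xi',z')$, it follows that
$$(\xi_i')^*\pi_i-(\xi_{i+1}')^*\pi_{i+1}=(\xi_i')^*Q\xi_i+(R+\nu_*)\overline{z_i'}\,z_i. \tag{17}$$
Summing (17) with $z'=S\xi_0'$ and arbitrary $\xi_0'$ gives $\|\pi_0\|\le C\|\xi_0\|$. Each tail of the trajectory solves the same equations on a shorter horizon, so $\|\pi_i\|\le C\|\xi_i\|$ for all $i$.

Choose $j\in[N/2,N-1]$ with $\|\xi_j\|^2+\|\xi_{j+1}\|^2\le C/N$. The forward differences $\Delta\xi,\Delta z,\Delta\pi$ satisfy the same recursions for $i<j$. Apply (17) to them, with $\xi'=\Delta\xi$ and $z'=\Delta z$, and take real parts:
$$\sum_{i<j}\|\Delta\xi_i\|_Q^2\le\|\Delta\xi_0\|\|\Delta\pi_0\|+\|\Delta\xi_j\|\|\Delta\pi_j\|\longrightarrow0 .$$
Thus $\|\xi_i\|\to1$ for every fixed $i$, contradicting $\sum_i\|\xi_i\|^2\le C$. ∎
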